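# Computing and certifying the zero-norm penalized QR estimator without a signal strength condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The zero-norm penalized quantile regression (QR) estimator is the global minimizer of an NP-hard problem. We study its exact computation from $n$ observations with Gaussian design when the $s$ nonzero coefficients have arbitrary sizes, so that it need not be the oracle estimator. If the correlations between covariates are below $1/s$ and $n$ exceeds $s^4$, both up to logarithmic factors, then $O(\log n)$ linear programs return the minimizer with high probability. For smaller $n$, down to nearly linear in $s$, it is found in time $\exp(\widetilde O((s^4/n)^{1/3}))$. The polynomial-time result extends to every well-conditioned covariance under a separation condition, which most supports satisfy in high dimension. We also prove two lower bounds, for every $\zeta>0$. The problem is NP-hard at correlations $s^{-1+\zeta}$, even for covariances arbitrarily close to the identity. Under the learning with errors assumption, no polynomial-time algorithm certifies the optimal value within $s^{1-\zeta}$, even for independent covariates and normal noise. So there is a regime in which the estimator can be found efficiently but cannot efficiently be proved optimal.

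## 1 Introduction

Penalizing the number of nonzero coefficients is the most direct way to fit a sparse regression. Combined with the check loss of Koenker and Bassett [16], it gives the zero-norm penalized QR estimator, for which Chen and Lee [9] obtained nearly minimax rates. Problems of this type are strongly NP-hard in the worst case [10], and so most of the literature works with surrogates.

Belloni and Chernozhukov [3] analyzed the $\ell_1$-penalty. Fan, Xue and Zou [12] and Tan, Wang and Zhou [23] showed that reweighted $\ell_1$ methods reach an oracle estimator when all nonzero coefficients are large enough. Zhang, Pan and Bi [25] took the zero-norm estimator itself as their target. They derived exact penalty reformulations and proposed a multi-stage convex relaxation, which they analyzed under restricted strong convexity (RSC). Their bounds concern the distance to the true coefficient vector. They leave open whether the global minimizer can be reached.

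For least squares there are average-case exactness results [21, 27]. They also use a signal strength condition, under which the best subset is the true support. Without such a condition, many coefficients may lie near the level at which a variable just pays for its penalty. The best subset is then decided by small interactions among these variables. Mixed integer programming applies in this situation [5, 9], but it has no polynomial guarantee. Bertsimas, King and Mazumder [5] observed that it often finds the optimum long before it proves optimality.

We give three answers to the question of when the estimator can be computed.

- **It can be found without any signal strength condition.** Section 3 describes a multi-stage thresholding method. Section 4 shows that it returns the exact minimizer when $n\gtrsim s^4$ and the design is incoherent or the support is separated. For incoherent designs we also obtain a subexponential bound whenever $s\le n^{1-\zeta}$.
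- **It cannot be certified.** Section 5 shows, under the learning with errors (LWE) assumption, that no method which proves optimality runs in polynomial time, even on instances solved in Section 4. Least squares does not share this obstruction.
- **RSC alone does not suffice.** Section 5 also shows that finding the minimizer is NP-hard for random Gaussian designs with nearly identity covariance. In contrast, the statistical lower bound of [26] uses ill-conditioned designs.

To our knowledge, no earlier result computes this estimator exactly in polynomial time for arbitrary signals of polynomially growing sparsity.

We write $\|\cdot\|$ for the Euclidean norm, $\triangle$ for symmetric difference, and $\ell=\log(np)$, where $p$ is the number of covariates. An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$, uniformly over the parameters allowed by the hypotheses. Constants $c,C>0$ depend only on the noise law, the quantile level and, where it appears, the eigenvalue bound $M$. We always take $n$ large.

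## 2 Zero-norm penalized quantile regression and its separable models

Let $y=X\beta^*+\varepsilon$, where $X\in\mathbb R^{n\times p}$ has rows $x_i$. The support $S^*$ of $\beta^*$ has at most $s$ elements, with $s\ge1$. For $\tau\in(0,1)$ put $\psi(t)=\tau-\mathbb I_{\{t\le0\}}$ and $\theta_\tau(t)=t\psi(t)$. The estimator is a global minimizer of
$$
\sum_{i=1}^n\theta_\tau(y_i-x_i^{\mathsf T}\beta)+\lambda\|\beta\|_0. \tag{1}
$$
This is the problem of [25], whose parameter $\nu$ equals $n/\lambda$. The usual statistical choice is $\lambda\asymp\ell$.

Fix a scale $\kappa>0$, which will approximate the noise density at zero. Put $b=\sqrt{n\kappa}\,\beta$, $b^*=\sqrt{n\kappa}\,\beta^*$ and $Z=X/\sqrt{n\kappa}$. Denote the rows of $Z$ by $z_i$ and its columns by $Z_j$. The objective in (1) becomes
$$
F(b)=L(b)+\lambda\|b\|_0,\qquad L(b)=\sum_i\theta_\tau(y_i-z_i^{\mathsf T}b).
$$

For a set $S$ of variables, let $b^S$ minimize $L$ among vectors supported in $S$. This is a linear program. Let $u^S$ be its dual solution, so that $u_i^S\in\partial\theta_\tau(y_i-z_i^{\mathsf T}b^S)$ and $Z_S^{\mathsf T}u^S=0$. Define $h^S=b^S+Z^{\mathsf T}u^S$ and
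$$
Q_S(b)=L(b^S)-\langle Z^{\mathsf T}u^S,b-b^S\rangle+\tfrac12\|b-b^S\|^2+\lambda\|b\|_0. \tag{2}
$$
We call $Q_S$ the *separable model* at $S$. It agrees with $F$ at $b^S$, and it equals $\frac12\|b-h^S\|^2+\lambda\|b\|_0$ up to a constant. Hence it is minimized by $\mathcal Th^S$, where
$$
(\mathcal Th)_j=h_j\,\mathbb I_{\{|h_j|>\gamma\}},\qquad \gamma=\sqrt{2\lambda}.
$$

## 3 Multi-stage thresholding approach

The method begins with an $\ell_1$-penalized fit. It then alternates between refitting on the current support and minimizing the separable model.

> **Algorithm 1.** Input: $\lambda$, $\kappa$ and a radius $R\ge0$.
>
> 1. Compute a minimizer $\tilde b$ of $L(b)+\frac\gamma4\|b\|_1$, and set $S_0=\operatorname{supp}\mathcal T\tilde b$.
> 2. For $k=1,\dots,\lceil\log_2n\rceil$, set $S_k=\operatorname{supp}\mathcal Th^{S_{k-1}}$. Call the last set $\bar S$.
> 3. Among all $S$ with $|S\triangle\bar S|\le R$, return the $b^S$ with the smallest value of $F$.

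**Remark 3.1.** **(i)** With $R=0$ the algorithm solves $O(\log n)$ linear programs. Step 3 solves at most $(p+1)^R$ more.

**(ii)** Step 2 is the check loss version of hard thresholding pursuit [13] and of the primal-dual method in [15]. Our contribution is the proof that it reaches the global minimizer.

**(iii)** The noise density need not be known. One can run the algorithm for $\kappa=k/\sqrt n$, $k=1,\dots,n$, and keep the output with the best value in (1).

## 4 Theoretical guarantees of Algorithm 1

The proofs for this section are in Appendix B.

**Assumption 4.1.** The rows of $X$ are independent $N(0,\Sigma)$ vectors, and $\Sigma$ has unit diagonal. The errors are i.i.d. and independent of $X$, with $\mathbb P(\varepsilon_i\le0)=\tau$ and $\mathbb E|\varepsilon_i|<\infty$. Their density $f$ is fixed and Lipschitz, has finite Fisher information, and satisfies $f(0)>0$. Finally,
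$$
|\kappa-f(0)|\le n^{-1/2},\qquad \lambda\ge C_0\ell,\qquad n\ge\lambda^{15}s,
$$
where $C_0$ is a sufficiently large constant.

This covers suitably shifted normal, normal mixture, Laplace and $t_4$ errors. Nothing is assumed about the sizes of the nonzero coefficients. Put
$$
\mu_0=\frac1{\lambda^3s},\qquad m_*=\lambda^5\Big(\frac{s^4}{n}\Big)^{1/3}.
$$

**Theorem 4.1.** *Suppose that Assumption 4.1 holds and that $|\Sigma_{jk}|\le\mu_0$ for $j\ne k$. Then w.h.p. every global minimizer $\hat b$ of $F$ satisfies*
$$
|\operatorname{supp}\hat b\,\triangle\,\bar S|\le m_*/10 .
$$
*Hence Algorithm 1 with $R=m_*/10$ returns a global minimizer. If $n\ge\lambda^{15}s^4$, the minimizer is unique and is returned with $R=0$.*

**Remark 4.1.** **(i)** Let $s=n^a$, let $p$ be polynomial in $n$, and let $\lambda\asymp\ell$. The running time is polynomial for $a<1/4$. For $1/4\le a<1$ it is $\exp(n^{(4a-1)/3+o(1)})$. Searching only the subsets of the true support would already take $\exp(cn^a)$.

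**(ii)** The exponent comes from a balance of two terms. Up to logarithms, the $m$ cheapest changes of support cost at least $m^2/s$. Over such changes the check loss departs from its quadratic model by about $m^{5/4}n^{-1/4}$.

**(iii)** The second estimate is needed at supports chosen by the data, and a union bound over all supports is too expensive. Lemma B.3 replaces it. Two supports whose models are accurate and have a sharp minimum must be close to each other. So there are few such supports, and a union bound over them is enough.

We next allow strong correlations. Call $S^*$ *separated* if, for each $k\le p$, at most one $j\in S^*$ has $|\Sigma_{jk}|>\mu_0$. For this case we replace Step 1 by a matching pursuit step.

> **Step 1′.** Let $b$ keep the entries of $\tilde b$ whose modulus exceeds $2M\gamma\sqrt s$. Repeat at most $n$ times: compute $g=Z^{\mathsf T}\psi(y-Zb)$ and an index $j$ maximizing $|g_j|$; stop if $|g_j|\le\gamma/4$, and otherwise add $g_j$ to $b_j$. Set $S_0=\operatorname{supp}b$.

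**Theorem 4.2.** *Let the eigenvalues of $\Sigma$ lie in $[1/M,M]$ for a constant $M\ge1$. Suppose that Assumption 4.1 holds, that $n\ge\lambda^{15}s^4$, and that $S^*$ is separated. Then w.h.p. the global minimizer of $F$ is unique, and Algorithm 1 with Step 1′ and $R=0$ returns it.*

**Remark 4.2.** Each row of $\Sigma$ has at most $M^2/\mu_0^2$ entries of modulus above $\mu_0$. So a uniformly random support, as in the generic model of [8], fails to be separated with probability at most $M^4\lambda^{12}s^6/p$. For $\Sigma_{jk}=\rho^{|j-k|}$ with fixed $\rho\in(0,1)$, the failure probability is $O(s^2\log(\lambda s)/p)$. The coefficients may be chosen adversarially after the support is drawn.

## 5 Computational lower bounds

The proofs for this section are in Appendix C. Fix rational $\tau,a\in(0,1)$ and let $s=\lfloor n^a\rfloor$. The errors are normal with variance one and $\tau$-quantile zero, and $\kappa=f(0)$. The integers $p$ and $\lambda$ are computable from $n$ in polynomial time and satisfy
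$$
s\le p\le n^{O(1)},\qquad C_0\ell\le\lambda\le\ell^{O(1)}.
$$
Algorithms are randomized Turing machines that receive the data to $n$ binary digits. We write the reductions with exact reals, since the gaps they produce are far larger than the rounding errors.

A *certifier* is an algorithm whose output is at most $\min F$ on every input. Convex relaxations are certifiers, and so is branch and bound with a time limit.

**Assumption 5.1 (LWE).** There are an efficiently computable modulus $q$ with $d^4\le q\le d^{O(1)}$, and an integer noise law with $\mathbb E|e|\le q/100$, for which the following holds. Let $\sigma$ be uniform on $\{0,1\}^d$. No polynomial-time algorithm distinguishes independent samples $(\mathbf a,\langle\mathbf a,\sigma\rangle+e \bmod q)$, with $\mathbf a$ uniform on $\mathbb Z_q^d$, from uniform samples with advantage bounded away from zero.

This is LWE with a binary secret. It follows from the worst-case quantum hardness of approximating standard lattice problems within polynomial factors [22, 6, 19].

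**Theorem 5.1.** *Suppose that Assumption 5.1 holds. Let $\Sigma=I$, and let $\beta_j^*=\sqrt{2\lambda/(nf(0))}$ for $j\le s$ and $\beta_j^*=0$ otherwise. For every $\zeta>0$, no polynomial-time certifier outputs a value of at least $\min F-s^{1-\zeta}$ with probability bounded away from zero.*

**Remark 5.1.** **(i)** For $a<1/4$, Theorem 4.1 solves these very instances in polynomial time. Yet no algorithm that is always correct does so with probability bounded away from zero.

**(ii)** Take $p=s$. The trivial certifier $\min L$ has gap at most $\lambda s$, so the exponent in the theorem is best possible.

**(iii)** The obstruction is absent for least squares. Take $p=s$ and let $\beta^{\rm LS}$ be the full fit. The loss equals a constant plus $\frac12\|X(\beta-\beta^{\rm LS})\|^2$. Replacing this term by $\frac12\sigma_{\min}(X)^2\|\beta-\beta^{\rm LS}\|^2$ gives a separable lower bound. At its minimizer the new term is at most $\lambda s$. The gap is therefore at most $(\sigma_{\max}^2/\sigma_{\min}^2-1)\lambda s=O(\lambda s\sqrt{s/n})$ w.h.p., which tends to zero for $a<1/3$.

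**(iv)** We hide a better solution in data that look typical, a strategy used for spin glasses in [1]. Gaussian versions of LWE come from [7, 14], and the use of a kink to detect a hidden periodicity appears in [11]. Here the secret is placed on the variables that happen to lie near the selection threshold. Only observations with very small errors carry it.

**Theorem 5.2.** *For every $\zeta\in(0,1)$ there is $c_1>0$ such that the following holds when $C_0$ is large in terms of $\zeta$. Consider all $s$-sparse $\beta^*$ and all $\Sigma$ with unit diagonal such that*
$$
\max_{j\ne k}|\Sigma_{jk}|\le s^{-1+\zeta},\qquad \max_j\sum_{k\ne j}|\Sigma_{jk}|\le\zeta .
$$
*Suppose that, in each of these models, a polynomial-time algorithm outputs with probability at least $2/3$ the support of some $b$ with $F(b)\le\min F+c_1\lambda s$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

These covariances have all eigenvalues in $[1-\zeta,1+\zeta]$. So the power of $s$ in $\mu_0$ is optimal, and Theorem 4.2 fails without a condition on the support, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

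## 6 Conclusions

We have shown that the zero-norm penalized QR estimator can be computed exactly for arbitrary sparse signals, and we have located the correlation level at which this becomes NP-hard. Under LWE, proving optimality is intractable even where finding the optimum is easy. We expect that $s=n^{1/4}$ is the true limit of polynomial time for independent covariates, but we have not proved this. Our guarantees assume Gaussian rows and errors independent of the design. The powers of $\lambda$ have not been optimized.

# Supplementary Materials

## Appendix A

This part collects preliminary results. Put $G(\Delta)=L(b^*+\Delta)-L(b^*)$ and $\|\Delta\|_\Sigma^2=\Delta^{\mathsf T}\Sigma\Delta$. Define
$$
\mathcal K(m)=\{\Delta:\ \|\Delta\|_1\le\gamma m,\ \|\Delta\|^2\le\gamma^2m\},
$$
$$
\varrho(b,b')=\max\Big\{|\operatorname{supp}b\,\triangle\operatorname{supp}b'|,\ \frac{\|b-b'\|_1}{\gamma},\ \frac{\|b-b'\|^2}{\gamma^2}\Big\}.
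$$
Note that $\sqrt\varrho$ is a metric.

We use two standard inequalities. Let $(z_i,\phi_i)$ be independent pairs, where $\phi_i$ is a random function with $\phi_i(0)=0$ and Lipschitz constant $\chi_i$. Put
$$
Y=\sup_{\Delta\in\mathcal K(m)}\Big|\sum_i\{\phi_i(z_i^{\mathsf T}\Delta)-\mathbb E\phi_i(z_i^{\mathsf T}\Delta)\}\Big|.
$$
Let $e_i$ be independent random signs. Symmetrization and contraction [17, Lemma 6.3 and Theorem 4.12] give, for $k\ge1$,
$$
(\mathbb EY^k)^{1/k}\le4\gamma m\Big(\mathbb E\Big\|\sum_ie_i\chi_iz_i\Big\|_\infty^k\Big)^{1/k}. \tag{3}
$$
For our Gaussian rows and a common nonrandom constant $\chi$, the choice $k=2\ell$ yields
$$
\mathbb P(Y>C\chi\gamma m\sqrt\ell)\le e^{-2\ell}. \tag{4}
$$
If $|\phi_i|\le w$ and each sum has variance at most $v$, Talagrand's inequality [18] gives
$$
\mathbb P(Y>2\mathbb EY+C\sqrt{vt}+Cwt)\le e^{-t}. \tag{5}
$$

**Lemma A.1.** *Let $W$ have independent coordinates with finite Fisher informations $I_i$. Suppose that $g(W+tv)=g(W)+t$ for a fixed vector $v$ and all $t$. Then every interval $J$ satisfies $\mathbb P(g(W)\in J)\le|J|(\sum_iv_i^2I_i)^{1/2}$.*

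*Proof.* We have $\mathbb P(x<g(W)\le x+t)=\mathbb P(g(W+tv)>x+t)-\mathbb P(g(W)>x+t)$. This is at most the total variation distance between $W$ and $W+tv$. That distance is at most $t$ times the mean absolute score in direction $v$. The score has mean zero and variance $\sum_iv_i^2I_i$. ∎

The next lemma goes back to the finite-sample theory in [16].

**Lemma A.2.** *Fix $S$ with $|S|<n$ and $\Sigma_{SS}$ invertible. Almost surely $b^S$ and $u^S$ are unique, $\operatorname{supp}b^S=S$, and exactly $|S|$ of the residuals $r_i=y_i-z_i^{\mathsf T}b^S$ vanish.*

*Let $\mathcal H_S$ be generated by $X$, $b^S$ and the signs $\varsigma_i$ of the residuals. Then $h^S$ is $\mathcal H_S$-measurable. Given $\mathcal H_S$, the nonzero $|r_i|$ are independent, with densities on $(0,\infty)$ proportional to $t\mapsto f(\eta_i+\varsigma_it)$, where $\eta_i=z_i^{\mathsf T}(b^S-b^*)$.*

*Proof.* Some optimal solution has the form $Z_{IS}^{-1}y_I$ with $|I|=|S|$. The signs off $I$ determine $u$ off $I$, and the equation $Z_S^{\mathsf T}u=0$ then determines $u_I$. Since $(Z_S,y)$ has a density, almost surely every such candidate has nonzero entries, nonzero residuals off $I$, and no entry of $u_I$ in $\{\tau-1,\tau\}$. Strict complementarity gives uniqueness.

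For fixed $I$ and signs, dual feasibility depends only on $X$. Given $X$, the candidate and $\varepsilon_I$ determine each other. The only remaining conditions for optimality are $\varsigma_i(\varepsilon_i-\eta_i)>0$ for $i\notin I$. This gives the conditional law. ∎

**Lemma A.3.** *Suppose that Assumption 4.1 holds and that, for a constant $M\ge1$ and all $\Delta$,*
$$
M^{-1}\|\Delta\|^2-\frac{\|\Delta\|_1^2}{\lambda s}\le\|\Delta\|_\Sigma^2\le M\|\Delta\|^2+\frac{\|\Delta\|_1^2}{\lambda s}.
$$
*Fix $\xi\in(0,1/10]$, and let $C_0$ be large in terms of $M$ and $\xi$. Then w.h.p.:*

1. *$|G(\Delta)-\frac12\|\Delta\|_\Sigma^2|\le\xi\gamma^2s$ on $\mathcal K(200M^2s)$.*
2. *If $F(b)\le F(b^*)+9\lambda s$, then $\|b\|_0\le21s$ and $\varrho(b,b^*)\le25Ms$.*
3. *$\tilde b-b^*\in\mathcal K(2M^2s)$.*

*Proof.* Since $f$ is Lipschitz,
$$
\mathbb EG(\Delta)=\frac{f(0)}{2\kappa}\|\Delta\|_\Sigma^2+O(\|\Delta\|_\Sigma^3/\sqrt n).
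$$
Together with (4), this proves part 1.

The process $G-\mathbb EG$ has sub-Gaussian increments in the seminorm $C\|\cdot\|_\Sigma$. Fix a support of size $k$. By Dudley's bound [24, Theorem 8.1.6], the supremum of $|G-\mathbb EG|$ over $\|\Delta\|_\Sigma\le t$ is at most $Ct\sqrt{k\ell}$, except with probability $2e^{-3k\ell}$. For $k\le cn/\ell$, take $t$ to be a large multiple of $\sqrt{k\ell}$. Then $G$ is positive on the boundary of this set, and by convexity also outside it. A union bound gives $G(\Delta)\ge-Ck\ell$ for all such $k$ and all $k$-sparse $\Delta$.

Let $b$ be as in part 2, with $k=\|b\|_0$ and $\Delta=b-b^*$. Then $G(\Delta)+\lambda k\le10\lambda s$. Since $L(b^*)\le Cn$ w.h.p., we have $k+s\le Cn/\lambda$. The preceding bound applies and gives $G(\Delta)\ge-\lambda(k+s)/2$, so $k\le21s$.

Suppose that $\|\Delta\|^2>25M\gamma^2s$, and shrink $\Delta$ until equality holds. At that point convexity gives $G\le5\gamma^2s$, whereas part 1 gives $G\ge6\gamma^2s$. So $\|\Delta\|^2\le25M\gamma^2s$, and the $\ell_1$ bound follows from sparsity.

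For part 3, the penalized objective is at most its value at $b^*$ along the segment from $b^*$ to $\tilde b$. As long as the displacement $\Delta$ lies in $\mathcal K(200M^2s)$, part 1 gives
$$
\frac{\|\Delta\|^2}{2M}+\frac\gamma4\|\Delta\|_1-\frac{\gamma\sqrt s}2\|\Delta\|\le\frac{\gamma^2s}5 .
$$
This implies $\|\Delta\|^2/M+\gamma\|\Delta\|_1\le2M\gamma^2s$. By continuity the segment never leaves $b^*+\mathcal K(2M^2s)$. ∎

## Appendix B

Until the proof of Theorem 4.2 we assume the hypotheses of Theorem 4.1. Since $|\|\Delta\|_\Sigma^2-\|\Delta\|^2|\le\mu_0\|\Delta\|_1^2$, Lemma A.3 applies with $M=1$. In particular, w.h.p.
$$
|G(\Delta)-\tfrac12\|\Delta\|^2|\le\gamma^2s/5\quad\text{on }\mathcal K(200s). \tag{6}
$$
Let $\mathcal A=\{b:\varrho(b,b^*)\le25s\}$. Any two points of $\mathcal A$ have $\varrho\le100s$. Call $S$ *admissible* if $|S|\le26s$ and $b^S\in\mathcal A$.

**Lemma B.1.** *W.h.p. $S_0$ is admissible, and every admissible $S$ has the following properties. For $|J|\le2s$ we have $\|(h^S-b^*)_J\|\le\gamma\sqrt s$. The vector $\mathcal Th^S$ lies in $\mathcal A$, and its support is admissible.*

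*Proof.* By Lemma A.3(3), $\mathcal T\tilde b$ has at most $2s$ nonzero entries outside $S^*$, and $\mathcal T\tilde b-b^*\in\mathcal K(6s)$. By (6), $F(b^{S_0})\le F(\mathcal T\tilde b)\le F(b^*)+9\lambda s$. Lemma A.3(2) shows that $S_0$ is admissible.

Let $v$ be supported on $J$, with $\|v\|=\gamma\sqrt s$. Since $-Z^{\mathsf T}u^S$ is a subgradient of $L$ at $b^S$, (6) gives
$$
-\langle h^S-b^*,v\rangle\le\tfrac12\|v\|^2+\tfrac25\gamma^2s\le\gamma^2s .
$$
This proves the bound on $J$. It follows that $\mathcal Th^S$ has fewer than $s$ nonzero entries outside $S^*$, and that $\mathcal Th^S-b^*\in\mathcal K(4s)$. We conclude as for $S_0$. ∎

Let $m_0=\max(1,m_*)$, so that $m_0\le s$. Let $\mathcal M=\{m_0,2m_0,4m_0,\dots,\bar m\}$, where $100s\le\bar m<200s$. Put
$$
D(b,b')=\frac{\varrho(b,b')^2}{25\lambda s},\qquad \delta_m=\frac{m^2}{25\lambda s},\qquad \epsilon_0=10^{-5}.
$$
Because $\sqrt\varrho$ is a metric,
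$$
D(b,b'')\le8D(b,b')+8D(b',b''). \tag{7}
$$
For $m\in\mathcal M$, call an admissible $S$ *$m$-accurate* if
$$
|F(b)-Q_S(b)|\le\epsilon_0\{D(b,b^S)+\delta_m\}\quad\text{for all }b\in\mathcal A .
$$

**Lemma B.2.** *W.h.p., every admissible $S$ and every $m\in\mathcal M$ satisfy*
$$
\mathbb P(S\text{ is not $m$-accurate}\mid\mathcal H_S)\le2e^{-5m\ell}. \tag{8}
$$

*Proof.* Put $w=w_m=\lambda\sqrt{m/n}$ and $\bar w=w_{\bar m}=o(1)$. Let $[t]_w$ be the projection of $t$ onto $[-w,w]$, and define
$$
\varphi_\pm(t)=\frac{f(0)\,(\pm t)_+^2}{2\,\mathbb P(\pm\varepsilon_1>0)} .
$$

*Step 1: an event that does not involve $S$.* W.h.p.
$$
\max_{i,j}|Z_{ij}|\le C\sqrt{\ell/n},\qquad \#\{i:|\varepsilon_i|\le2\bar w\}\le Cn\bar w, \tag{9}
$$
and, for all $m\in\mathcal M$ and $\Delta\in\mathcal K(m)$,
$$
\sum_i(|z_i^{\mathsf T}\Delta|-w)_+\le mw, \tag{10}
$$
$$
\Big|\sum_i\varphi_{\operatorname{sign}\varepsilon_i}([z_i^{\mathsf T}\Delta]_w)-\tfrac12\|\Delta\|_\Sigma^2\Big|\le Cnw^2\bar w. \tag{11}
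$$
The bounds in (9) are Gaussian and binomial tail bounds.

For (10), fix $k$ rows and signs for them. The supremum of $\sum\pm z_i^{\mathsf T}\Delta$ over $\mathcal K(m)$ has mean at most $C\gamma m\sqrt{k\ell/n}$. Each sum has variance at most $Ck\gamma^2m/n$. By Gaussian concentration and a union bound, all these suprema are at most
$$
C\gamma\sqrt{\ell/n}\,(m\sqrt k+k\sqrt m)\le(m+k)w .
$$
Taking the rows with $|z_i^{\mathsf T}\Delta|>w$ gives (10).

The sum in (11) has mean $\frac12nf(0)\mathbb E[z_1^{\mathsf T}\Delta]_w^2$. This equals $\frac12\|\Delta\|_\Sigma^2(1+O(n^{-1/2}))$, because $w$ is at least $c\sqrt\lambda$ standard deviations of $z_1^{\mathsf T}\Delta$. The summands are $Cw$-Lipschitz, so (4) bounds the fluctuation by $Cw\lambda m$. Both errors are at most a constant times $nw^2\bar w=\lambda^2m\bar w$.

*Step 2: the conditional mean.* Use the notation of Lemma A.2, and write $\Delta=b-b^S$. Then
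$$
F(b)-Q_S(b)=\sum_i\phi_i(z_i^{\mathsf T}\Delta)-\tfrac12\|\Delta\|^2,\qquad \phi_i(t)=\theta_\tau(r_i-t)-\theta_\tau(r_i)+u_i^St .
$$
Each $\phi_i$ is 1-Lipschitz and vanishes at zero. If $r_i\neq0$, then $\phi_i(t)=(\varsigma_it-|r_i|)_+$.

Let $B=\{i:r_i=0\text{ or }|\eta_i|>2\bar w\}$. By (10) at scale $\bar m$, we have $|B|\le Cs$. By (10) at scale $m$, the sum above differs on $\mathcal K(m)$ by at most $Csw$ from
$$
\Phi(\Delta)=\sum_{i\notin B}\phi_i([z_i^{\mathsf T}\Delta]_w).
$$
For $i\notin B$ with $\varsigma_i=\pm1$, the conditional density of $|r_i|$ on $[0,\bar w]$ is $f(0)/\mathbb P(\pm\varepsilon_1>0)+O(\bar w)$. So the $i$th term has conditional mean $\varphi_{\varsigma_i}([z_i^{\mathsf T}\Delta]_w)+O(w^2\bar w)$. Also $\varsigma_i=\operatorname{sign}\varepsilon_i$ unless $|\varepsilon_i|\le2\bar w$. Hence (9) and (11) imply
$$
\sup_{\Delta\in\mathcal K(m)}\big|\mathbb E[\Phi(\Delta)\mid\mathcal H_S]-\tfrac12\|\Delta\|_\Sigma^2\big|\le Cnw^2\bar w. \tag{12}
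$$
From here on we use only admissibility, the first bound in (9), (10) and (12). All of these are $\mathcal H_S$-measurable, so they do not affect the conditional law.

*Step 3: the conditional fluctuation.* The $i$th term of $\Phi$ is bounded by $w$. It has Lipschitz constant $\chi_i=\mathbb I_{\{|r_i|\le w\}}$, whose conditional mean is at most $Cw$. By (9),
$$
\mathbb E\Big[\Big\|\sum_{i\notin B}e_i\chi_iz_i\Big\|_\infty\ \Big|\ \mathcal H_S\Big]\le C\ell\sqrt w .
$$
Apply (3) with $k=1$, and then (5) with $v=Cnw^3$ and $t=5m\ell$. The fluctuation of $\Phi$ is at most $C\lambda^{3/2}m\sqrt w$, except with conditional probability $e^{-5m\ell}$. Collecting terms, for $b-b^S\in\mathcal K(m)$ we obtain
$$
|F(b)-Q_S(b)|\le C\lambda^2m^{5/4}n^{-1/4}+C\lambda^3s\sqrt{m/n}+\mu_0\lambda m^2. \tag{13}
$$
Since $m\ge m_*$, the right side is at most $C\lambda^{-3/4}\delta_m\le\epsilon_0\delta_m/4$. If (13) holds at every scale $m'\ge m$, then $S$ is $m$-accurate: use the smallest scale above both $m$ and $\varrho(b,b^S)$. Summing the failure probabilities gives (8). ∎

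The same proof works at the base point $b^*$, with $u=\psi(\varepsilon)$, after conditioning on $X$ and the signs of $\varepsilon$. For $\Sigma=I$ the last term of (13) is absent, and w.h.p.
$$
\sup_{\Delta\in\mathcal K(100s)}\big|G(\Delta)+\langle Z^{\mathsf T}\psi(\varepsilon),\Delta\rangle-\tfrac12\|\Delta\|^2\big|\le C\lambda^3s(s/n)^{1/4}. \tag{14}
$$

For $m\in\mathcal M$ with $m<\bar m$, call an admissible $S$ *$m$-sharp* if
$$
Q_S(b)-Q_S(b^S)\ge\tfrac1{100}\{D(b,b^S)-\delta_m\}\quad\text{for all }b\in\mathcal A .
$$
By convention every admissible set is $\bar m$-sharp. Sharpness depends only on $b^S$ and $h^S$, so it is $\mathcal H_S$-measurable.

**Lemma B.3.** *W.h.p., for every $m\in\mathcal M$, every $m$-sharp set is $m$-accurate.*

*Proof.* Let $S$ and $S'$ both be $m$-sharp and $m$-accurate, and put $D=D(b^S,b^{S'})$. If $m<\bar m$, then
$$
F(b^{S'})-F(b^S)\ge\tfrac1{100}(D-\delta_m)-\epsilon_0(D+\delta_m).
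$$
The same holds with $S$ and $S'$ exchanged. Adding the two inequalities gives $D\le4\delta_m$, and so $|S\triangle S'|\le2m$. For $m=\bar m$ this bound is automatic. Thus almost surely at most $(p+1)^{2m}\le e^{2m\ell}$ sets are both sharp and accurate.

Let $A_S\in\mathcal H_S$ be the event that $S$ is $m$-sharp and (8) holds. With $\pi_m=2e^{-5m\ell}$,
$$
\sum_S\mathbb P(A_S,\ S\text{ not accurate})\le\frac{\pi_m}{1-\pi_m}\sum_S\mathbb P(A_S,\ S\text{ accurate})\le4e^{-3m\ell}.
$$
Now sum over $m$ and apply Lemma B.2. ∎

Let $S^\circ$ minimize $L(b^S)+\lambda|S|$ over $S\subseteq S^*$, with ties broken by a fixed order. Write $b^\circ,u^\circ,h^\circ,Q^\circ$ for the corresponding objects, and put $b^\dagger=\mathcal Th^\circ$. Since $F(b^\circ)\le F(b^*)$, the set $S^\circ$ is admissible w.h.p. The next proof adapts the isolation argument of [20, 2].

**Lemma B.4.** *W.h.p. $\operatorname{supp}b^\dagger\subseteq S^*$, and $Q^\circ(b)-Q^\circ(b^\dagger)\ge D(b,b^\dagger)$ for all $b\in\mathcal A$.*

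*Proof.* Define the margins $t_j=\big||h_j^\circ|-\gamma\big|$.

*Variables outside $S^*$.* For $k\notin S^*$ write $Z_k=Z_{S^*}v_k+Z_k'$. Here $\|v_k\|\le2\mu_0\sqrt s$, and the Gaussian vector $Z_k'$ is independent of $(Z_{S^*},\varepsilon)$, hence of $u^\circ$. Lemma B.1 gives $\|Z_{S^*}^{\mathsf T}u^\circ\|\le6\gamma\sqrt s$. So w.h.p. all these $k$ satisfy
$$
|h_k^\circ|\le12\mu_0\gamma s+C\sqrt\ell\le\gamma/2 .
$$

*Variables in $S^*$.* We claim that, for $j\in S^*$ and $t>0$,
$$
\mathbb P(t_j\le t,\ b^\circ\in\mathcal A)\le Ct. \tag{15}
$$
If $j\in S^\circ$, then $S^\circ$ is the best subset $S'$ of $S^*$ that contains $j$. Replacing $\varepsilon$ by $\varepsilon+xZ_j$ leaves $S'$ unchanged and adds $x$ to $h_j^{S'}=b_j^{S'}$. Apply Lemma A.1 given $X$, and use $\mathbb E\|Z_j\|\le C$. This case contributes at most $Ct$.

If $j\notin S^\circ$ and $b^\circ\in\mathcal A$, then $|\beta_j^*|\le1$. Also $S^\circ$ is the best subset of $S^*\setminus\{j\}$. That subset and its dual solution $u$ are functions of $(y,X_{S^*\setminus\{j\}})$. Given these variables, the entries of the column $X_j$ are independent. Each has a density proportional to a normal density of variance at least $1/2$, times a factor $f(\text{const}-\beta_j^*x)$. So each conditional Fisher information has expectation at most $C$.

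Apply Lemma A.1 to $X_j^{\mathsf T}u/\sqrt{n\kappa}$, with $v=\sqrt{n\kappa}\,u/\|u\|^2$. Since $\|u\|^2\ge cn$, we have $v_i^2\le C/n$. This proves (15).

By (15) and Markov's inequality, the probability that $b^\circ\in\mathcal A$ and at least $2^k$ margins in $S^*$ lie below $2^{k+1}/(\lambda\gamma s)$ is at most $C/(\lambda\gamma)$. The sum over $0\le k\le\log_2s$ tends to zero. Hence w.h.p. the $i$th smallest margin is at least $i/(\lambda\gamma s)$ for every $i\le\min(p,100s)$.

*Growth.* Fix $b\in\mathcal A$. Write $\mathcal E=Q^\circ(b)-Q^\circ(b^\dagger)=\sum_j\mathcal E_j$ as a sum of nonnegative coordinate terms. Let $W$ be the symmetric difference of the two supports, and put $k=|W|\le100s$. Checking the four possible cases for each coordinate gives
$$
\mathcal E_j\ge\tfrac\gamma2t_j\ \ (j\in W),\qquad |b_j-b_j^\dagger|\le\gamma\,\mathbb I_{\{j\in W\}}+\sqrt{2\mathcal E_j}.
$$
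The first inequality yields $k\le2\sqrt{\lambda s\mathcal E}$. At most $51s$ coordinates differ, so the second yields
$$
\|b-b^\dagger\|_1/\gamma\le k+\sqrt{51s\mathcal E/\lambda},\qquad \|b-b^\dagger\|^2/\gamma^2\le2k+2\mathcal E/\lambda .
$$
If $\mathcal E\le\lambda s$, we conclude that $\varrho(b,b^\dagger)\le5\sqrt{\lambda s\mathcal E}$. Otherwise the same bound holds because $\varrho\le100s$. ∎

### Proof of Theorem 4.1

We work on the events of the preceding lemmas.

*Step 1: growth of $F$.* Suppose that $S^\circ$ is $m$-accurate, which is true for $m=\bar m$. Put $\mathcal E=Q^\circ(b^\circ)-Q^\circ(b^\dagger)$, so that $\mathcal E\ge D(b^\circ,b^\dagger)$. Since $b^\dagger$ is supported in $S^*$,
$$
Q^\circ(b^\circ)=F(b^\circ)\le F(b^\dagger)\le Q^\circ(b^\dagger)+\epsilon_0(\mathcal E+\delta_m).
$$
Thus $\mathcal E\le2\epsilon_0\delta_m$. By Lemma B.4 and (7), every $b\in\mathcal A$ satisfies
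$$
Q^\circ(b)-Q^\circ(b^\circ)\ge D(b,b^\dagger)-\mathcal E\ge\tfrac18D(b,b^\circ)-4\epsilon_0\delta_m .
$$
If $m>m_0$, this makes $S^\circ$ $(m/2)$-sharp, and so $(m/2)$-accurate by Lemma B.3. By induction $S^\circ$ is $m_0$-accurate. The last display then gives
$$
F(b)-F(b^\circ)\ge\tfrac19D(b,b^\circ)-5\epsilon_0\delta_{m_0}\quad(b\in\mathcal A). \tag{16}
$$

*Step 2: one stage.* Let $S$ be admissible and let $b^+=\mathcal Th^S$. Suppose that either $m=\bar m$, or $m\in\mathcal M$ and $F(b^S)\le F(b^\circ)+16\epsilon_0\delta_m$. We claim that
$$
F(b^+)\le F(b^\circ)+4\epsilon_0\delta_m. \tag{17}
$$

We first show that $S$ is $m$-accurate, and that $D(b^S,b^\circ)$ and $D(b^S,b^+)$ are at most $\delta_m$. This is immediate for $m=\bar m$. Otherwise (16) gives $D(b^S,b^\circ)\le189\epsilon_0\delta_m$. Using (16) again with (7),
$$
F(b)-F(b^S)\ge\tfrac1{72}D(b,b^S)-42\epsilon_0\delta_m\quad(b\in\mathcal A).
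$$
Hence, whenever $S$ is $m'$-accurate with $m'\ge m$,
$$
Q_S(b)-Q_S(b^S)\ge\tfrac1{100}\{D(b,b^S)-\delta_{m'/2}\}\quad(b\in\mathcal A). \tag{18}
$$
Starting at $m'=\bar m$ and applying Lemma B.3 repeatedly, we find that $S$ is $m$-accurate. Since $b^+\in\mathcal A$ minimizes $Q_S$, (18) with $m'=m$ gives $D(b^S,b^+)\le\delta_m$.

Now (17) follows from
$$
F(b^+)\le Q_S(b^+)+2\epsilon_0\delta_m\le Q_S(b^\circ)+2\epsilon_0\delta_m\le F(b^\circ)+4\epsilon_0\delta_m .
$$

*Step 3: conclusion.* All the sets $S_k$ are admissible by Lemma B.1, and refitting does not increase $F$. Since $4\delta_m=16\delta_{m/2}$, each stage halves the scale until it reaches $m_0$. After that, (17) keeps holding with $m=m_0$. As $|\mathcal M|\le\log_2n$,
$$
F(b^{\bar S})\le F(b^\circ)+4\epsilon_0\delta_{m_0}.
$$
Every global minimizer $\hat b$ lies in $\mathcal A$ and satisfies the same inequality. By (16), both points have $\varrho(\cdot,b^\circ)\le9\sqrt{\epsilon_0}\,m_0\le m_0/20$. So their supports differ in at most $m_0/10$ places. If $m_*\le1$, the supports coincide, and Lemma A.2 gives $\hat b=b^{\bar S}$. ∎

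The only property of $S_0$ used in this proof is admissibility.

### Proof of Theorem 4.2

*Step 1: a bound on the subgradients.* We claim that w.h.p.
$$
\|Z^{\mathsf T}u+\Sigma\Delta\|_\infty\le C\sqrt\ell \tag{19}
$$
whenever $\|\Delta\|_0\le22s$, $\|\Delta\|\le\lambda s$ and $u_i\in\partial\theta_\tau(\varepsilon_i-z_i^{\mathsf T}\Delta)$.

These vectors $\Delta$ have an $\ell_1$-net of mesh $1/n$ with $e^{Cs\ell}$ points. For a net point and an index $j$, consider
$$
\sum_iZ_{ij}\{\psi(\varepsilon_i)-\psi(\varepsilon_i-z_i^{\mathsf T}\Delta)\}.
$$
Its mean is $(\Sigma\Delta)_j+O(\lambda^2s^2/\sqrt n)$. Each summand has $k$th absolute moment at most $(Ck/n)^{k/2}\lambda s/\sqrt n$. By Bernstein's inequality, all deviations are at most $C(\lambda sn^{-1/4}+s\ell/\sqrt n)$. Both errors are $o(1)$ because $n\ge\lambda^{15}s^4$.

Passing to a nearby $\Delta$ and an arbitrary $u$ affects only rows whose residual at the net point has modulus at most $1/n$. By a binomial bound there are at most $Cs\ell$ such rows, uniformly over the net. They contribute $O(s\ell^{3/2}/\sqrt n)=o(1)$. Finally $\|Z^{\mathsf T}\psi(\varepsilon)\|_\infty\le C\sqrt\ell$ w.h.p., which proves (19).

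*Step 2: every global minimizer is supported in $S^*$.* Put $\Delta=\hat b-b^*$ and $A=\operatorname{supp}\hat b\setminus S^*$, and suppose that $A\neq\emptyset$. By Lemma A.3(2) we may integrate (19) along the segment from $\hat b$ to $\hat b-\Delta_J$, for any set $J$. This gives
$$
L(\hat b-\Delta_J)-L(\hat b)\le-\Delta_J^{\mathsf T}\Sigma\Delta+\tfrac12\|\Delta_J\|_\Sigma^2+C\sqrt\ell\,\|\Delta_J\|_1. \tag{20}
$$
For $k\in A$, optimality on the support and (19) give $|(\Sigma\Delta)_k|\le C\sqrt\ell$. Dropping $k$ must raise $L$ by at least $\lambda$. So (20) with $J=\{k\}$ gives $|\Delta_k|\ge\gamma/2$.

Now let $J$ consist of $A$ and of those $j\in S^*$ with $|\Sigma_{jk}|>\mu_0$ for some $k\in A$. By separation $|J|\le2|A|$. Hence $\|\hat b-\Delta_J\|_0\le\|\hat b\|_0$ and $\|\Delta_J\|_1\le3\|\Delta_J\|^2/\gamma$. All correlations between $J$ and $S^*\setminus J$ have modulus at most $\mu_0$, and $\mu_0\|\Delta\|_1=o(1)$. So the right side of (20) is at most
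$$
\Big(-\frac1{2M}+\frac{C\sqrt\ell}{\gamma}\Big)\|\Delta_J\|^2<0 .
$$
This contradicts optimality.

*Step 3: initialization.* By Lemma A.3(3), Step 1′ starts with $\Delta=b-b^*$ supported in $S^*$ and $\|\Delta\|\le4M\gamma s$. For any such $\Delta$, put $t=\|\Delta\|_\infty$ and $t'=C\sqrt\ell+\mu_0st$. Off-diagonal entries of $\Sigma$ have modulus at most $1-1/M$. So (19) and separation give
$$
|g_j+\Delta_j|\le t'\ \ (j\in S^*),\qquad |g_k|\le(1-1/M)t+t'\ \ (k\notin S^*). \tag{21}
$$
If $\|g\|_\infty>\gamma/4$, then $t\ge\gamma/5$ and $t'\le t/(10M)$. The chosen index therefore lies in $S^*$, and the update reduces $|\Delta_j|$ from at least $0.8t$ to at most $0.1t$. Thus $\|\Delta\|^2$ falls by at least $\gamma^2/50$.

The loop stops within $800M^2s^2$ updates, with $t\le\gamma/3$ and $S_0\subseteq S^*$. By Lemma A.3, $S_0$ is admissible in the model with design $X_{S^*}$.

*Step 4: the stages stay in $S^*$.* The model with design $X_{S^*}$ satisfies the hypotheses of Theorem 4.1. For each of its iterates $S$, (19) gives $|h_j^S-b_j^*|\le C\sqrt\ell$ on $S^*$. Every omitted variable therefore has $|b_j^*|\le\gamma+C\sqrt\ell$, and $\|b^S-b^*\|_\infty\le\gamma+C\sqrt\ell$. As in (21), for $k\notin S^*$,
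$$
|h_k^S|\le(1-1/M)\gamma+C\sqrt\ell\le\gamma .
$$
So the full and restricted iterations coincide. By Theorem 4.1 they end at the unique minimizer among vectors supported in $S^*$. By Step 2 this is the unique global minimizer. ∎

## Appendix C

### Proof of Theorem 5.1

We may assume that $\zeta\le1$ is rational. Given the LWE dimension $d$, put $a'=\min(a\zeta,1-a)/10$ and $n=\lceil d^{1/a'}\rceil$. Define
$$
m=\Big\lfloor\frac{s}{d^2\ell^2}\Big\rfloor,\qquad \Gamma=\frac{\gamma^2m}{\ell^2},\qquad \omega=\sqrt{\frac{\Gamma}{n\kappa}} .
$$
Let $w$ be the least integer multiple of $\omega$ above $\ell\gamma\sqrt{s/n}$. Then $w\to0$ and $\Gamma=n^{a-2a'+o(1)}$. So $\Gamma$ exceeds each of $s^{1-\zeta}$, $\sqrt s$ and $s(s/n)^{1/4}$ by a positive power of $n$. Recall that $b_j^*=\gamma$ for $j\le s$.

*Step 1: outer rows.* Since $f\ge\kappa/2$ on $[-w,w]$, the noise law is a mixture of the uniform law on $[-w,w]$, with weight $\kappa w$, and a remainder law. Independently label each row *inner* with probability $\kappa w$, and *outer* otherwise. W.h.p. there are $(1+o(1))n\kappa w$ inner rows.

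Sample the outer rows with standard normal covariates and with errors from the remainder law. Put
$$
h=b^*+\sum_{i\text{ outer}}\psi(\varepsilon_i)z_i,\qquad Q(b)=\tfrac12\|b-h\|^2-\tfrac12\|b^*-h\|^2+\lambda\|b\|_0 .
$$
Given the errors, the entries of $h-b^*$ are i.i.d. centered normal, with variance between two positive constants. So w.h.p. $\|h-b^*\|_\infty\le\gamma$, and at least $dm$ indices $j\le s$ have $|h_j-\gamma|\le Cdm/s$.

Split the $dm$ indices with $h_j$ closest to $\gamma$ into blocks $U_1,\dots,U_d$ of size $m$. For $\sigma\in\{0,1\}^d$, let $b(\sigma)$ equal $\gamma\sigma_k$ on $U_k$ and $\mathcal Th$ elsewhere. Then $\varrho(b(\sigma),b^*)\le s$, and for every $\sigma$,
$$
Q(b(\sigma))\le\min Q+C\gamma d^2m^2/s=\min Q+o(\Gamma). \tag{22}
$$

*Step 2: inner rows.* For each inner row take a fresh sample $(\mathbf a,t)\in\mathbb Z_q^d\times\mathbb Z_q$, and proceed as follows.

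- Draw $\xi\sim N(0,I_d)$ conditioned on $\lfloor q\ell\xi_k\rfloor\equiv\mathbf a_k\pmod q$ for all $k$. Coordinatewise rejection sampling does this in polynomial time.
- Draw $x_i\sim N(0,I_p)$ conditioned on $m^{-1/2}\sum_{j\in U_k}x_{ij}=\xi_k$ for all $k$.
- Put $\phi=t/q+z_i^{\mathsf T}(b(0)-b^*)/\omega$, and draw $\varepsilon_i$ from the density
$$
v\mapsto\frac{1+\cos2\pi(v/\omega-\phi)}{2w}\quad\text{on }[-w,w]. \tag{23}
$$

Finally set $y=Zb^*+\varepsilon$. By Poisson summation, $\ell$ times a standard normal variable has density $1+O(e^{-\ell^2})$ modulo one. Up to total variation $o(1)$ for the whole sample, we may therefore treat each $\xi$ as standard normal and $\mathbf a$ as a function of $\xi$. The construction ensures that
$$
z_i^{\mathsf T}(b(\sigma)-b(0))=\omega\ell\langle\xi,\sigma\rangle. \tag{24}
$$

*Step 3: uniform samples.* Averaging (23) over a uniform $t$ removes the cosine. So the data have the law stated in the theorem. W.h.p. the inner rows contribute at most $C\sqrt{w\ell}$ to $\|Z^{\mathsf T}\psi(\varepsilon)\|_\infty$. By (14),
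$$
\sup_{b\in\mathcal A}|F(b)-L(b^*)-Q(b)|=o(\Gamma). \tag{25}
$$
Every global minimizer lies in $\mathcal A$. Hence w.h.p. $\min F\ge L(b^*)+\min Q-o(\Gamma)$.

*Step 4: LWE samples.* Condition on the labels, the outer rows and the secret $\sigma$. W.h.p. $\sigma$ is not the all-ones vector. For an inner row, $\eta=z_i^{\mathsf T}(b(\sigma)-b^*)$ is then centered normal, with standard deviation $\upsilon\in[\omega\ell,\,Cw/\ell]$. By (24),
$$
\phi\equiv\phi'+O(d/q)\pmod1,\qquad \phi'=\eta/\omega+e/q .
$$
The row contributes $g(\varepsilon_i)$ to $G(b(\sigma)-b^*)$, where $g(v)=\theta_\tau(v-\eta)-\theta_\tau(v)$. The mean of this contribution, minus its mean under uniform samples, is
$$
\frac1{2w}\,\mathbb E\int_{-w}^wg(v)\cos2\pi(v/\omega-\phi')\,dv+O(\upsilon d/q). \tag{26}
$$
The last term is $o(\omega^2/w)$, because $\upsilon w/\omega^2\le Cd^2\ell^5$ and $q\ge d^4$.

Except with probability $2e^{-c\ell^2}$ we have $|\eta|<w$. In that case $g'$ vanishes at $\pm w$, $g(w)-g(-w)=-\eta$, and $g''$ is the unit mass at $\eta$ minus the unit mass at $0$. Two integrations by parts show that the integral equals
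$$
\frac{\omega\eta}{2\pi}\sin2\pi\phi'-\frac{\omega^2}{4\pi^2}\Big(\cos\frac{2\pi e}q-\cos2\pi\phi'\Big).
$$
The noise $e$ is independent of $\eta$, and $\upsilon\ge\omega\ell$. So the two terms containing $\phi'$ have expectation $O(e^{-\ell^2})$. Also $\mathbb E\cos(2\pi e/q)\ge1-2\pi/100$. Thus (26) is at most $-\omega^2/(90w)$. Summed over the inner rows, the mean falls by at least $n\kappa\omega^2/100=\Gamma/100$.

For both kinds of samples, the sum over inner rows has variance at most $Cnw\upsilon^2=o(\Gamma^2)$. Compare our data with a data set that has the same outer rows and is completed from uniform samples. For the latter, (22) and (25) hold. Therefore our data satisfy, w.h.p.,
$$
\min F\le F(b(\sigma))\le L(b^*)+\min Q-\Gamma/100+o(\Gamma).
$$

*Step 5: the test.* Run the certifier, and answer "uniform" if its output is at least $L(b^*)+\min Q-\Gamma/200$. The reduction can compute this threshold. By Step 3 and $s^{1-\zeta}=o(\Gamma)$, a certifier as in the theorem passes on uniform samples with probability bounded away from zero. By Step 4, any certifier passes on LWE samples with probability $o(1)$. This contradicts Assumption 5.1. ∎

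### Proof of Theorem 5.2

There is a constant $c_2>0$ such that approximating the maximum cut of a 3-regular graph within a factor $1-c_2$ is NP-hard [4]. Take such a graph with $d$ vertices and adjacency matrix $A$. Fix a small rational $\alpha\le\min(\zeta/3,1/12)$.

Choose $n$ polynomial in $d$ so that $s\ge d^{2/\zeta}$, and put $m=\lfloor s/d\rfloor$. Give each vertex a block of $m$ variables. On these $dm$ variables set
$$
\Sigma=I+\frac\alpha m\,A\otimes\mathbf 1\mathbf 1^{\mathsf T},\qquad b_j^*=\frac{\gamma}{\sqrt{1+3\alpha}} .
$$
The other variables are independent and have zero coefficients. This model satisfies both hypotheses, has $\|\Sigma-I\|\le3\alpha$, and can be sampled in polynomial time.

Let $b$ be any vector. Let $W$ be the set of block variables on which $b$ vanishes, and let $x_k$ be the fraction of block $k$ that lies in $W$. Define
$$
\operatorname{cut}(x)=\sum_{\text{edges }kl}(x_k+x_l-2x_kx_l).
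$$
This is the expected size of a random cut, so it is at most the maximum cut. By 3-regularity,
$$
\tfrac12\|b_W^*\|_\Sigma^2-\lambda|W|=-\frac{\lambda m\alpha}{1+3\alpha}\operatorname{cut}(x).
$$

Write $b-b^*=v-b_W^*$, where $v$ vanishes on $W$. Then
$$
\tfrac12\|v\|_\Sigma^2-v^{\mathsf T}\Sigma b_W^*\ge\tfrac14\|v\|^2-3\alpha\|v\|\,\|b_W^*\|\ge-18\alpha^2\lambda s .
$$
Hence $P(b)=\frac12\|b-b^*\|_\Sigma^2+\lambda(\|b\|_0-dm)$ satisfies
$$
P(b)\ge-\frac{\lambda m\alpha}{1+3\alpha}\operatorname{cut}(x)-18\alpha^2\lambda s .
$$
If $b$ is obtained from $b^*$ by deleting whole blocks, equality holds without the last term.

Apply Lemma A.3 with $M=2$ and $\xi=\alpha^2$, and take $c_1=\alpha^2$. W.h.p. $|F(b)-F(b^*)-P(b)|\le2\alpha^2\lambda s$ for all block deletions and for all $b$ with $F(b)\le\min F+c_1\lambda s$. Compare the algorithm's output with the deletion given by a maximum cut. This yields
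$$
\operatorname{cut}(x)\ge\operatorname{maxcut}-60\alpha d .
$$
The maximum cut is at least $3d/4$. So for $\alpha<c_2/80$, the number $\operatorname{cut}(x)$ approximates it within the factor $1-c_2$, with probability at least $2/3-o(1)$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
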